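# Offline Guarantees on the Total Loss in Inverse Linear Optimization: The Price of Confidence for a Single Objective Vector

Claude

*Autonomous unpublished manuscript*

## Abstract

Online methods for inverse linear optimization control the *total loss*, the sum of the suboptimality and estimate losses. The offline guarantee of Sakaue, Bao, and Tsuchiya (2025a) covers only the first summand. We ask whether one objective vector, learned from $T$ i.i.d. optimal decisions and passed to a solver with fixed tie-breaking, can inherit the online rate for the total loss with high probability. It cannot. Let $d=\min\{n,T,\Delta^{-2}\}$, where $n$ is the dimension and $\Delta$ is the gap of the agent's problems. We show that the minimax total loss at confidence $1-\delta$ is, up to absolute constants,
$$\min\left\{1,\ \frac{\min\{\sqrt d/\delta,\ d\}+\ln(1/\delta)}{T}\right\}.$$
In high dimension, accuracy $\varepsilon$ therefore takes order $1/(\varepsilon\delta)^2$ samples, and no learner improves on Markov's inequality applied to a random online iterate. Mixtures of objective vectors need only logarithmic dependence on $1/\delta$, but they must be large. Mixing $k\le 1/(80\varepsilon)$ vectors reduces the optimal failure probability by a factor of order exactly $\ln(2k)$. Attaining the rate $1/\sqrt T$ at high confidence takes order $\sqrt{T\ln(1/\delta)}$ vectors.

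## 1 Introduction

An objective function inferred from an agent's decisions is usually meant to be used: it is handed to a solver, which then acts on the agent's behalf. The user of such a system needs to know how likely it is that the one vector she has learned makes good decisions.

Suppose that an agent with an unknown objective vector $c^*\in\mathbb R^n$ faces a feasible set $X\subseteq\mathbb R^n$ and chooses $x\in\arg\max_{x'\in X}\langle c^*,x'\rangle$. A prediction $\hat c$ recommends $\hat x\in\arg\max_{x'\in X}\langle\hat c,x'\rangle$. Its *suboptimality*, *estimate*, and *total* losses are
$$\ell^{\rm sub}(\hat c)=\langle\hat c,\hat x-x\rangle,\qquad \ell^{\rm est}(\hat c)=\langle c^*,x-\hat x\rangle,\qquad \ell^{\rm tot}(\hat c)=\langle\hat c-c^*,\hat x-x\rangle .$$
Bärmann et al. (2017) showed that online learning keeps the cumulative total loss at $O(\sqrt T)$. Sakaue et al. (2025a) identified $\ell^{\rm sub}$ as a Fenchel–Young loss and $\ell^{\rm tot}$ as its linearized regret. For i.i.d. data, they deduced that the average of the online predictions has small suboptimality loss.

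Their online guarantees concern $\ell^{\rm tot}$, while their offline guarantee concerns $\ell^{\rm sub}$. The term that disappears is the one that measures the quality of the recommendations. It is non-convex in $\hat c$, so averaging does not preserve it. It also involves $c^*$, so it cannot be evaluated on held-out data. One can still output a random iterate, whose total loss is $O(1/(\delta\sqrt T))$ with probability $1-\delta$ by Markov's inequality. In most learning problems, such a factor of $1/\delta$ is easily replaced by a logarithm. This leads to our question: *can a single objective vector achieve the online rate for the total loss with high probability, and if not, how many vectors are needed?*

### 1.1 Our Contributions

**Minimax total loss of a single vector.** We determine the minimax total loss up to absolute constants, jointly in the sample size, dimension, gap, and confidence (Theorem 4.1). The table shows the rates at confidence $1-\delta$, with $d=\min\{n,T,\Delta^{-2}\}$ and truncation at $1$ omitted.

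| Output | Loss | Rate |
|---|---|---|
| One vector | suboptimality | $(\sqrt d+\ln(1/\delta))/T$ (upper bound) |
| Mixture of vectors | total or estimate | $(\sqrt d+\ln(1/\delta))/T$ (tight) |
| One vector | total or estimate | $(\min\{\sqrt d/\delta,d\}+\ln(1/\delta))/T$ (tight) |

The upper bounds are assembled from known tools. The main new statement is the lower bound in the last row. It applies to all learners, randomized or not and regardless of running time. The factor $1/\delta$ is also necessary on the probability simplex, the setting of Bärmann et al. (Proposition 4.3).

**How many vectors are needed.** We then study mixtures of at most $k$ vectors in the dimension-free regime (Theorem 5.1). For $k\le1/(80\varepsilon)$, the optimal probability of exceeding loss $\varepsilon$ has order $1/(\varepsilon\sqrt T\ln(2k))$. Beyond this threshold, it decays like a Gaussian function of $k\varepsilon$. We give a learner for each regime.

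### 1.2 Related Work

**Online inverse linear optimization.** The optimal regret on the Euclidean ball has order $\sqrt n$. The lower bound is due to Sakaue et al. (2025b). After the $O(n)$ bounds of Dewasurendra (2026) and Cai et al. (2026), it was matched by Sakaue (2026), and by Gupta et al. (2026) with an efficient deterministic learner. Under the gap condition, Sakaue et al. (2025a) obtained $O(1/\Delta^2)$, and Kitaoka (2026) obtained inverse-linear dependence on a related margin. Our lower bound limits every conversion of these results into a single vector.

**Offline inverse optimization.** The closest work is Fatemi et al. (2026). They bound the probability of recommending a wrong action, and hence the estimate loss, by $O((n+\ln(1/\delta))/T)$ for an incenter estimator. They assume unique optimal actions and a set of consistent objectives with non-empty interior. Their minimax lower bound concerns wrong actions, and their lower bound on the estimate loss is restricted to a class of estimators. Theorem 4.1 shows that, for $T\ge n$, their rate for the estimate loss is optimal among all single-vector learners precisely when $\delta=O(1/\sqrt n)$.

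**Learning from demonstrations.** Returning a mixture is standard in apprenticeship learning (Abbeel and Ng, 2004; Syed and Schapire, 2007). Joshi et al. (2025) emphasize that the learner does not observe its own mistakes, and obtain logarithmic dependence on $1/\delta$ for finite reward classes with general randomized policies. We quantify the cost of restricting the policy to one or a few linear objectives.

**Confidence boosting.** Classical conversions select a hypothesis by validation (Littlestone, 1989; Cesa-Bianchi et al., 2004). Aden-Ali et al. (2023) showed that Markov's inequality can be tight for certain one-inclusion graph algorithms, in a problem where other algorithms do better. Here it is tight for the problem itself.

## 2 Preliminaries

**Notation.** Let $\|\cdot\|$ be the Euclidean norm, $\mathbb B$ its unit ball, and $[m]=\{1,\dots,m\}$. We write $A\asymp B$ if $A/B$ lies between two positive absolute constants. All maps are assumed measurable.

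### 2.1 Problem Setting

A closed convex set $\Theta\subseteq\mathbb B$ is given. An *instance* consists of $c^*\in\Theta$ and a distribution $\mathcal D$ over pairs $(X,x)$. Here $X$ is compact with diameter at most $1$, $x\in X$, and almost surely
$$\langle c^*,x-x'\rangle\ge\Delta\|x-x'\|\qquad\text{for all }x'\in X. \tag{1}$$
For $\Delta>0$, this is the $\Delta$-gap condition of Sakaue et al. (2025a). For $\Delta=0$, it only says that $x$ is optimal, and ties are allowed. We set $d=\min\{n,T,\Delta^{-2}\}$, with $0^{-2}=\infty$. All three losses take values in $[0,2]$.

A *solver* selects $\hat x\in\arg\max_{x'\in X}\langle\hat c,x'\rangle$ as a function of $(\hat c,X)$. It is *oblivious* if its choice depends only on $\hat c$ and the set of maximizers. Lexicographic tie-breaking is an example. Our upper bounds hold for every solver, and our lower bounds hold for every oblivious solver. Section 4.2 discusses other solvers.

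A *learner* knows $\Theta$ and the parameters, receives $T$ independent samples from $\mathcal D$, and may use internal randomness. It outputs a vector $\hat c\in\Theta$ or, where stated, a *mixture* $\pi$, which is a distribution on $\Theta$. We write $L^{\rm sub}$, $L^{\rm est}$, and $L^{\rm tot}$ for the expected losses on a fresh pair $(X,x)\sim\mathcal D$. A mixture draws a new vector for each decision, so $L^{\rm tot}(\pi)=\mathbb E_{\hat c\sim\pi}[L^{\rm tot}(\hat c)]$, and likewise for the other losses.

### 2.2 Online Bounds and Concentration

The following lemma collects known online bounds. Appendix A derives it in this form.

**Lemma 2.1.** *There is a deterministic online learner whose predictions $\hat c_1,\dots,\hat c_T\in\Theta$ satisfy $R_T:=\sum_{t=1}^T\ell^{\rm tot}_t(\hat c_t)\le128\sqrt d$. Follow-The-Regularized-Leader (FTRL) achieves $R_T\le12\sqrt T$.*

We also use a standard multiplicative concentration inequality.

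**Lemma 2.2.** *Let $Z_1,\dots,Z_M\in[0,2]$ be an adapted sequence with conditional means $\mu_1,\dots,\mu_M$. Each of the following holds with probability at least $1-\delta$:*
$$\sum_t\mu_t\le2\sum_tZ_t+4\ln\frac1\delta,\qquad\qquad\sum_tZ_t\le2\sum_t\mu_t+2\ln\frac1\delta .$$

*Proof.* For $v\in[0,1]$, we have $e^{-v}\le1-v/2$ and $e^v\le1+2v$. Hence $\exp\sum_t(\mu_t/4-Z_t/2)$ and $\exp\sum_t(Z_t/2-\mu_t)$ have mean at most $1$. Apply Markov's inequality. ∎

## 3 Offline Guarantees on the Total Loss

### 3.1 Averaging Does Not Control $\ell^{\rm est}$

We first check that the estimator of Sakaue et al. (2025a, Theorem 4.3) does not answer the question. The example adapts the classical hard function for subgradient methods (Nemirovski and Yudin, 1983).

**Proposition 3.1.** *For every $T\ge2$, there is an instance in $\mathbb R^{T+1}$ with $0\notin\Theta$ on which the average $\bar c$ of the Euclidean FTRL iterates satisfies $L^{\rm est}(\bar c)\ge1/4$ with probability one, for every solver.*

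*Proof.* Let $u,e_1,\dots,e_T$ be orthonormal and $\Theta=\{c\in\mathbb B:\langle c,u\rangle=1/2\}$. For a sufficiently small $\theta>0$, let $\mathcal D$ be the point mass at
$$X=\{0,r_1,\dots,r_T\},\qquad x=0,\qquad\text{where } r_i=-e_i/2+\theta u/i .$$
Take $c^*=u/2+e_T/2+\sum_ie_i/(4\sqrt T)\in\Theta$. Then $0$ is optimal, and $\langle c^*,r_T\rangle\le-1/4$.

Start FTRL at $\hat c_1=u/2$. If the earlier recommendations were $r_1,\dots,r_{t-1}$, then $\hat c_t=u/2+\alpha_t\sum_{i<t}e_i$, where $\alpha_t>0$ is bounded below independently of $\theta$. For small $\theta$, the unique maximizer for $\hat c_t$ is $r_t$, so this description holds for all $t$ by induction. The coefficient of $e_i$ in $\bar c$ is at least $\alpha_T/T$ for $i<T$ and is zero for $i=T$. The unique maximizer for $\bar c$ is therefore $r_T$. ∎

### 3.2 Upper Bounds

**Proposition 3.2.** *Let $\pi$ be the uniform distribution on the iterates of Lemma 2.1.*

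1. *A single draw $\hat c\sim\pi$ satisfies $L^{\rm tot}(\hat c)\le128\sqrt d/(\delta T)$ with probability at least $1-\delta$.*
2. *With probability at least $1-\delta$, the mixture $\pi$ and its mean $\bar c$ satisfy*
$$L^{\rm sub}(\bar c)\le L^{\rm tot}(\pi)\le\frac{256\sqrt d+4\ln(1/\delta)}T .$$

*Proof.* Given the past, $\ell^{\rm tot}_t(\hat c_t)$ has mean $L^{\rm tot}(\hat c_t)$. Hence $\mathbb E[L^{\rm tot}(\hat c)]=\mathbb E[R_T]/T$, and Markov's inequality gives the first claim. The second follows from Lemma 2.2, the convexity of $L^{\rm sub}$, and $L^{\rm sub}\le L^{\rm tot}$. ∎

For small $\delta$, a single vector can instead fit the sample exactly, which costs $d$ in place of $\sqrt d$. Appendix B proves the following by stable sample compression. It needs neither the uniqueness nor the interior assumption of Fatemi et al. (2026).

**Proposition 3.3.** *There is a deterministic learner whose output $\hat c\in\Theta$ satisfies $L^{\rm tot}(\hat c)=O((d+\ln(1/\delta))/T)$ with probability at least $1-\delta$.*

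## 4 Minimax Total Loss of a Single Vector

Fix an oblivious solver. Let $Q$ be the infimum of all $\varepsilon$ such that, for every $\Theta$, some single-vector learner has $\Pr[L^{\rm tot}(\hat c)>\varepsilon]\le\delta$ on every instance. Define $Q_{\rm mix}$ in the same way for mixtures. Our main result says that the better of the two single-vector learners above is optimal.

**Theorem 4.1.** *For $n\ge3$, $T\ge1$, $0\le\Delta\le1/16$, and $0<\delta\le1/8$,*
$$Q\asymp\min\left\{1,\frac{\min\{\sqrt d/\delta,\,d\}+\ln(1/\delta)}T\right\},\qquad Q_{\rm mix}\asymp\min\left\{1,\frac{\sqrt d+\ln(1/\delta)}T\right\}.$$
*The lower bounds already hold for $L^{\rm est}$, with finite feasible sets, unique optimal actions, and $0\notin\Theta$.*

For $n\ge T$ and $\Delta=0$, this reads $Q\asymp\min\{1,1/(\delta\sqrt T)\}$. At $\delta=1/\sqrt T$, a single vector has no non-trivial guarantee, whereas a mixture still achieves $O(1/\sqrt T)$.

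### 4.1 Proof of Theorem 4.1

In the hard instances, the agent's action lies close to the centroid of $N$ other actions, apart from a feature whose value the learner has not yet seen. A linear objective that misjudges this feature prefers one of the $N$ actions, and it prefers the same one every time. The sample carries no information about which of these actions are costly.

Fix integers $m,N\ge1$ with $1+N+m\le n$, and fix $p\in(0,1]$. Let $u,e_1,\dots,e_N,f_1,\dots,f_m$ be distinct standard basis vectors, and let $\Theta=\{c\in\mathbb B:\langle c,u\rangle=1/2\}$. For $\sigma\in\{\pm1\}^m$, define
$$r_i=-\frac{e_i}2,\qquad\bar r=\frac1N\sum_{i=1}^Nr_i,\qquad a_{j,\rho}=\bar r+\frac{\sigma_jf_j}2+\frac{\rho\,u}{8\sqrt m}\quad(j\in[m],\ \rho\in\{\pm1\}).$$
With probability $1-p$, the distribution $\mathcal D_\sigma$ returns $(\{0\},0)$. Otherwise, it draws $(j,\rho)$ uniformly and returns
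$$X=\{r_1,\dots,r_N,a_{j,\rho}\},\qquad x=a_{j,\rho}.$$
These sets have diameter at most $1$.

Call $y\in\mathbb R^N_{\ge0}$ *admissible* if $\|y\|\le1$ and $\bar y:=\frac1N\sum_iy_i\le\frac1{2\sqrt m}$. For such $y$, let
$$c^*_{\sigma,y}=\frac12\Big(u+\sum_{i=1}^Ny_ie_i+\frac1{\sqrt m}\sum_{j=1}^m\sigma_jf_j\Big)\in\Theta .$$
Then
$$\langle c^*_{\sigma,y},\,a_{j,\rho}-r_i\rangle=\frac14\Big(y_i-\bar y+\frac1{\sqrt m}+\frac\rho{4\sqrt m}\Big)\ge\frac14\Big(y_i+\frac1{4\sqrt m}\Big). \tag{2}$$
Thus $(c^*_{\sigma,y},\mathcal D_\sigma)$ satisfies (1) whenever $\Delta\le1/(16\sqrt m)$. Note that $\mathcal D_\sigma$ does not depend on $y$.

**Lemma 4.2.** *Draw $\sigma$ uniformly, run a learner on $T$ samples from $\mathcal D_\sigma$, and let $\pi$ be its output mixture. Let $U\subseteq[m]$ be the set of indices $j$ that were not sampled. There is a random vector $w\in\mathbb R^N_{\ge0}$, defined without reference to $y$, with the following properties.*

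1. *If $\pi$ is supported on at most $k$ vectors, then $w$ has at most $k$ non-zero entries.*
2. *We have $\|w\|_1\le1/2$ and $\Pr[\|w\|_1\ge1/8]\ge\frac12\Pr[|U|\ge m/2]$.*
3. *For every admissible $y$, the estimate loss under $c^*_{\sigma,y}$ satisfies*
$$L^{\rm est}(\pi)\ge\frac p4\Big(\langle w,y\rangle+\frac{\|w\|_1}{4\sqrt m}\Big).$$

*Proof.* For $\hat c\in\Theta$, let $r_{\kappa(\hat c)}$ be the solver's choice on $\{r_1,\dots,r_N\}$. Define
$$q(\hat c)=\frac{|\{j\in U:\sigma_j\langle\hat c,f_j\rangle\le0\}|}{2m},\qquad w_i=\mathbb E_{\hat c\sim\pi}\big[q(\hat c)\,\mathbf 1\{\kappa(\hat c)=i\}\big].$$
The first claim and the bound $\|w\|_1\le1/2$ are immediate.

Suppose that $\sigma_j\langle\hat c,f_j\rangle\le0$ and $\rho\langle\hat c,u\rangle<0$. Then
$$\langle\hat c,a_{j,\rho}\rangle<\langle\hat c,\bar r\rangle\le\max_i\langle\hat c,r_i\rangle .$$
The maximizers over $X$ are therefore exactly the maximizers over $\{r_1,\dots,r_N\}$, and the oblivious solver returns $r_{\kappa(\hat c)}$. Such pairs $(j,\rho)$ have total probability at least $p\,q(\hat c)$ under $\mathcal D_\sigma$. All other pairs contribute non-negative loss, so (2) gives the third claim.

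Finally, condition on the sample and on $\pi$. The signs $(\sigma_j)_{j\in U}$ are still uniform. Negating all of them preserves their law and turns $w$ into a vector $w'$ with $\|w\|_1+\|w'\|_1\ge|U|/(2m)$. Hence $\|w\|_1\ge|U|/(4m)$ with conditional probability at least $1/2$. This proves the second claim. ∎

*Proof of Theorem 4.1.* The upper bounds follow from Propositions 3.2 and 3.3 and from $L^{\rm tot}\le2$. We prove three lower bounds. In each case we draw a random instance on which the loss is large with probability greater than $\delta$. The same then holds for some fixed instance.

For the first two bounds, take
$$m=\min\big\{\lfloor(n-1)/2\rfloor,\ T,\ \lfloor(16\Delta)^{-2}\rfloor\big\}\ge\frac d{512},\qquad p=\frac m{4T}.$$
Since $\mathbb E[m-|U|]\le pT=m/4$, we have $\Pr[|U|\ge m/2]\ge1/2$. Lemma 4.2 gives $\Pr[\|w\|_1\ge1/8]\ge1/4$.

*Single vectors.* Let $N=\min\{\lfloor1/(8\delta)\rfloor,\lfloor\sqrt m\rfloor\}$. Draw $I\in[N]$ uniformly and independently, set $y_I=N/(2\sqrt m)$, and set the other entries of $y$ to zero. This $y$ is admissible. The vector $w$ has at most one non-zero entry and is independent of $I$. Hence $w_I\ge1/8$ with probability at least $1/(4N)\ge2\delta$. On this event,
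$$L^{\rm est}(\hat c)\ge\frac p4\cdot\frac18\cdot\frac N{2\sqrt m}=\frac{N\sqrt m}{256\,T}\asymp\frac{\min\{\sqrt d/\delta,\,d\}}T .$$

*Mixtures.* Let $N=1$ and $y=0$. With probability at least $1/4>\delta$, we have $L^{\rm est}(\pi)\ge p/(128\sqrt m)=\sqrt m/(512T)$.

*The logarithmic term.* Now let $m=N=1$, $y=0$, and $p=\min\{1/2,\ \ln(1/(4\delta))/(2T)\}$. Then
$$\Pr[|U|=1]=(1-p)^T\ge e^{-2pT}\ge4\delta .$$
With probability at least $2\delta$, the output therefore has $L^{\rm est}\ge p/128$, whether it is a vector or a mixture. Since $\delta\le1/8$, we have $p\asymp\min\{1,\ln(1/\delta)/T\}$.

Taking the maximum of the applicable bounds completes the proof. ∎

### 4.2 Discussion on the Solver and the Geometry

The lower bound does not come from unlucky tie-breaking: the vector $\hat c$ may well have a unique maximizer. Obliviousness only prevents the learner from creating an exact tie and using the solver to spread its choices, which would implement a mixture. The argument extends in several ways.

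**Predictions outside $\Theta$.** Lemma 4.2 uses only $\langle\hat c,u\rangle\ne0$. Our construction involves finitely many finite feasible sets. On these, the lexicographically largest maximizer for any $\hat c\in\mathbb R^n$ is the unique maximizer for $\hat c+(\theta,\theta^2,\dots,\theta^n)$, for all small $\theta>0$. The latter vector has a non-zero $u$-coordinate. With lexicographic tie-breaking, the lower bounds therefore hold for arbitrary outputs in $\mathbb R^n$.

**Linear programs.** Taking convex hulls preserves the diameter and (1). The lower bounds thus hold for polytopes and any oblivious solver that returns a vertex.

**Uniformly random tie-breaking.** For each pair $i<i'$, add to every non-trivial $X$ the same $(2N^2)^{N-i}$ points of the open segment from $r_i$ to $(r_i+r_{i'})/2$. This preserves the diameter and (1). Let $\kappa(\hat c)$ be the least index of a maximizer among $r_1,\dots,r_N$. When $a_{j,\rho}$ is not a maximizer, at least half of the maximizers put weight at least $1/2$ on $r_{\kappa(\hat c)}$. For a solver that picks a uniformly random maximizer, Lemma 4.2 therefore holds with an extra factor of $1/4$ in the third claim.

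**The probability simplex.** The phenomenon is not specific to the Euclidean norm. Appendix C proves the following.

**Proposition 4.3.** *Let $\Theta$ be the probability simplex in $\mathbb R^n$, and let the feasible sets have $\ell_\infty$-diameter at most $1$. For sufficiently large $T$, $n\ge T^3$, and $\delta\le1/8$, the minimax total loss of a single vector at confidence $1-\delta$ has order $\min\{1,\ \delta^{-1}\sqrt{(\ln n)/T}\}$.*

## 5 Mixtures of Few Objective Vectors

The mixture in Proposition 3.2 has $T$ components. We now ask how many are needed in the dimension-free regime with $\Delta=0$. Let $\delta_k(T,\varepsilon)$ be the minimax value of $\Pr[L^{\rm tot}(\pi)>\varepsilon]$ over learners that output a mixture of at most $k$ vectors, in the worst case over $n$ and $\Theta$. The weights of the mixture are arbitrary.

**Theorem 5.1.** *There is an absolute constant $C$ such that the following holds whenever $\varepsilon\le1/C$ and $h:=\varepsilon\sqrt T\ge C$.*

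1. *If $k\le\frac1{80\varepsilon}$, then $\displaystyle\delta_k(T,\varepsilon)\asymp\frac1{h\ln(2k)}$.*
2. *If $\frac1{80\varepsilon}<k\le\frac1{C\varepsilon^2}$, then $\displaystyle\frac{h^{-C(k\varepsilon)^2}}{\ln(2k)}\le\delta_k(T,\varepsilon)\le h^{-(k\varepsilon)^2/C}+e^{-\sqrt T}$.*

**Corollary 5.2.** *Let $T$ be sufficiently large and $2e^{-\sqrt T}\le\delta\le1/T$. The least $k$ with $\delta_k(T,C/\sqrt T)\le\delta$ has order $\sqrt{T\ln(1/\delta)}$.*

*Proof.* Here $h=C$ and $(k\varepsilon)^2=C^2k^2/T$. The upper bound in the second claim is at most $\delta$ for some $k=O(\sqrt{T\ln(1/\delta)})=O(T^{3/4})$, which lies in the permitted range. Conversely, for any $k\le1/(C\varepsilon^2)$ with $\delta_k\le\delta$, the lower bounds give $\ln(1/\delta)=O(1+k^2/T+\ln\ln T)$. Since $\ln(1/\delta)\ge\ln T$, this forces $k^2=\Omega(T\ln(1/\delta))$. ∎

Throughout the proof of Theorem 5.1, $C$ is taken sufficiently large.

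### 5.1 Proof of the Lower Bounds in Theorem 5.1

Apply Lemma 4.2 with
$$m=4T,\qquad p=1,\qquad z=\max\{1,80k\varepsilon\},\qquad N=\lceil8z\sqrt T\rceil\le9z\sqrt T .$$
Then $|U|\ge m/2$ always, so $\|w\|_1\ge1/8$ with probability at least $1/2$. Every $y\ge0$ with $\|y\|\le1$ and $\|y\|_1\le2z$ is admissible. The learner fails whenever $\langle w,y\rangle\ge5\varepsilon$.

We choose $y$ by guessing the scale of the learner's weights. Consider the levels $\tau_l=2^l/(16k)$ for all integers $l\ge0$ with $\tau_l\le1/2$. There are at most $\log_2(16k)$ of them. Draw $l$ uniformly, and then draw $y$ as follows.

- If $\tau_l\ge5\varepsilon$ (a *high* level), put the value $5\varepsilon/\tau_l$ on a uniformly random set of $J=\lfloor\tau_l/(5\varepsilon)\rfloor$ coordinates.
- If $\tau_l<5\varepsilon$ (a *low* level), then $z=80k\varepsilon$ and $5\varepsilon/\tau_l=z/2^l>1$. Put the value $1/\sqrt J$ on a uniformly random set of $J=\lceil z^2/4^l\rceil\le2z^2/4^l$ coordinates.

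The other coordinates are zero. In both cases, $J\le N$ and $y$ is admissible.

Since $y$ is independent of $w$, we may fix $w$ with $\|w\|_1\ge1/8$. Let $W_l=\{i:w_i\ge\tau_l\}$. As $w$ has at most $k$ non-zero entries, those below $\tau_0$ sum to at most $1/16$. Every other entry is at most twice the largest level not exceeding it. Therefore
$$\sum_l\tau_l|W_l|\ge\frac1{32},\qquad\text{and also}\qquad\tau_l|W_l|\le\frac12\ \text{ for each }l. \tag{3}$$

*Case 1: the high levels contribute at least $1/64$ to the sum in (3).* At a high level, the learner fails if the random set meets $W_l$. We have $J|W_l|/N\ge\tau_l|W_l|/(90zh)$, so this has probability at least
$$1-e^{-J|W_l|/N}\ge\frac{\tau_l|W_l|}{180zh}.$$
These probabilities sum to at least $1/(11520zh)$ over the high levels.

*Case 2: the low levels contribute at least $1/64$.* This is possible only if $z>1$. Some low level satisfies $\tau_l|W_l|\ge2^{-l}/128$, that is, $|W_l|\ge k/(8\cdot4^l)$. The assumption $k\le1/(C\varepsilon^2)$ gives $k\ge16z^2$, so $|W_l|\ge J$. If the random set is contained in $W_l$, then $\langle w,y\rangle\ge\tau_l\sqrt J\ge5\varepsilon$. Since $N\le720kh$ and $h\ge C$, this has probability
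$$\frac{\binom{|W_l|}J}{\binom NJ}\ge\Big(\frac{|W_l|}{eN}\Big)^J\ge(4^lh^2)^{-2z^2/4^l}\ge(2h^2)^{-2z^2}\ge h^{-6z^2}.$$
The third inequality uses $v^{1/v}\le2$ for $v=4^l$.

We now average over $l$ and $w$. If $z=1$, only Case 1 occurs, and $\delta_k=\Omega(1/(h\ln(2k)))$. If $z>1$, both cases give $\delta_k\ge h^{-8z^2}/\ln(2k)$, where $z=80k\varepsilon$. ∎

### 5.2 Proof of the Upper Bounds in Theorem 5.1

**First claim: a mixture of random size.** The adversary above lost a factor of $\ln(2k)$ by guessing the scale. The learner can force this loss by randomizing the scale. Run FTRL, let $\Lambda=\lfloor\log_2k\rfloor+1$, and draw $l$ uniformly from $\{0,\dots,\Lambda-1\}$. Output the uniform mixture of $2^l$ iterates drawn independently and uniformly.

Condition on the sample. Let $Y$ be the value of $L^{\rm tot}$ at a uniformly random iterate, and let $\mu$ be its conditional mean. Suppose that $\mu\le\varepsilon/2$. As in the classical proof of the strong law of large numbers, we truncate at $2^l\varepsilon$ and apply Chebyshev's inequality. This bounds the conditional failure probability by
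$$\frac1\Lambda\sum_{l\ge0}\left(2^l\Pr[Y>2^l\varepsilon]+\frac{4\,\mathbb E[Y^2\mathbf 1\{Y\le2^l\varepsilon\}]}{2^l\varepsilon^2}\right)\le\frac1\Lambda\Big(\frac{2\mu}\varepsilon+\frac{8\mu}\varepsilon\Big),$$
where both geometric series are summed inside the expectation.

Over the sample, $\mathbb E[\mu]\le12/\sqrt T$. Lemma 2.2 and $h\ge96$ give $\Pr[\mu>\varepsilon/2]\le e^{-\varepsilon T/16}\le16/(h\sqrt T)$. Since $k\le T$,
$$\delta_k\le\frac{120}{h\Lambda}+\frac{16}{h\sqrt T}=O\Big(\frac1{h\ln(2k)}\Big).$$

**Second claim: balancing the residuals.** The total loss is unobservable, but it is affine in $c^*$, with coefficients determined by the observable residual $\hat x-x$. We can therefore discard iterates while keeping their residuals balanced. Repeated balanced halving is a known device, used for example in kernel thinning (Dwivedi and Mackey, 2024; Carrell et al., 2025). We combine it with the non-negativity of the loss, which supplies the factor $\ln h$ in the exponent.

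We use the Gram–Schmidt walk of Bansal et al. (2019). Given vectors $v_i$ of norm at most $1$, this polynomial-time algorithm returns random signs $s_i$ such that $\mathbb E\exp\langle\theta,\sum_is_iv_i\rangle\le\exp(C_0\|\theta\|^2)$ for every $\theta$, where $C_0$ is an absolute constant.

Let $M$ and $k'$ be the largest powers of two not exceeding $T/2$ and $k$, respectively. Write $M=2^Hk'$, and note that $2^H\ge T/(4k)\ge Ch^2/4$. Run FTRL on $M$ samples to obtain $\hat c_1,\dots,\hat c_M$. On $M$ further samples, let $g_t$ be the mean residual of $\hat c_t$ and let $Y_t$ be its mean total loss. Then
$$0\le Y_t=\langle v_t,(1,-c^*)\rangle,\qquad v_t:=(\langle\hat c_t,g_t\rangle,\ g_t),\qquad\|v_t\|\le\sqrt2 .$$
The learner knows $v_t$, although it does not know $Y_t$.

Apply Lemma 2.2 a total of $M+2$ times, each with failure probability $e^{-\sqrt T}/(M+2)$: once to the online losses, once to the held-out losses averaged over $t$, and once to the held-out losses of each $\hat c_t$. For an absolute constant $C_1\ge1$, with probability at least $1-e^{-\sqrt T}$,
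$$\bar Y:=\frac1M\sum_{t=1}^MY_t\le\frac{C_1}{\sqrt T},\qquad\text{and}\qquad L^{\rm tot}(\hat c_t)\le2Y_t+\frac{C_1}{\sqrt T}\ \text{ for all }t. \tag{4}$$
Fix a sample satisfying (4).

Let $S_H=[M]$. For $l=H-1,\dots,0$, form $S_l$ as follows. Split $S_{l+1}$ into pairs $(t,t')$, run the walk on the vectors $(v_t-v_{t'})/(2\sqrt2)$, and keep $t$ or $t'$ according to the sign. Output the uniform mixture $\pi$ on the $k'$ iterates indexed by $S_0$.

Let $Z_l=\sum_{t\in S_l}Y_t$ and $\xi_l=Z_l-Z_{l+1}/2$. The variable $\xi_l$ is half of the signed sum of the differences $Y_t-Y_{t'}$. Hence, for an absolute constant $C_2$ and all $\lambda\in\mathbb R$,
$$\mathbb E\big[e^{\lambda\xi_l}\mid S_H,\dots,S_{l+1}\big]\le e^{C_2\lambda^2}. \tag{5}$$
Unrolling the recursion gives $Z_l=2^lk'\bar Y+\sum_{i=l}^{H-1}2^{l-i}\xi_i$.

Let $b=\lfloor\log_2(h/(8C_1))\rfloor$, so that $\frac12\ln h\le b\le H$ and $2^b\bar Y\le\varepsilon/8$. Since $Y_t\ge0$, we have $Z_0\le Z_l$ for every $l$. Averaging over $l<b$ yields
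$$Z_0\le\frac{k'\varepsilon}8+\frac1b\sum_{i=0}^{H-1}\gamma_i\xi_i,\qquad\gamma_i:=\sum_{l=0}^{\min\{i,b-1\}}2^{l-i}.$$
We have $\gamma_i\le2$ for $i<b$ and $\gamma_i\le2^{b-i}$ for $i\ge b$, so $\sum_i\gamma_i^2\le6b$. By (5) and the Chernoff bound,
$$\Pr\Big[Z_0>\frac{k'\varepsilon}4\Big]\le\exp\Big(-\frac{b\,(k'\varepsilon)^2}{1536\,C_2}\Big)\le h^{-(k\varepsilon)^2/C}.$$
Outside this event, (4) gives $L^{\rm tot}(\pi)\le2Z_0/k'+C_1/\sqrt T\le\varepsilon$. ∎

## 6 Conclusion

The two parts of the total loss obey the same online bounds but behave differently offline. The suboptimality loss passes to a single vector with logarithmic dependence on $1/\delta$. The estimate loss pays a factor of order $\min\{1/\delta,\sqrt d\}$ in its leading term, whatever the learner does. In high dimension, removing this factor at high confidence takes a mixture of order $\sqrt{T\ln(1/\delta)}$ vectors.

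Two questions remain open. Our lower bounds do not cover strictly convex feasible sets, or solvers designed together with the learner to spread their choices over exact ties. It is not clear how much these help. It would also be interesting to extend Theorem 5.1 to finite dimension and positive gaps.

## Appendix A: Proof of Lemma 2.1

Apply Proposition 4.1 of Sakaue et al. (2025a) with regularizer $\psi(c)=\|c\|^2/2$, $\lambda=1$, and $B=2^{9/4}$. It shows that FTRL satisfies
$$R_T\le2^{7/2}\Big(\sum_{t=1}^T\|\hat x_t-x_t\|^2\Big)^{1/2}\le12\sqrt T .$$
If $\Delta>0$, then $\|\hat x_t-x_t\|^2\le\|\hat x_t-x_t\|\le\ell^{\rm tot}_t(\hat c_t)/\Delta$ by (1). Thus $R_T\le2^{7/2}\sqrt{R_T/\Delta}$, that is, $R_T\le128/\Delta$.

It remains to treat $d=n$. Gupta et al. (2026, Theorem 2.1) give a deterministic algorithm that queries $p_t\in\mathbb R^n$ and receives any unit vector $v_t$ with $\langle v_t,c^*-p_t\rangle\ge0$. For $c^*\in\mathbb B$, it guarantees $\sum_t\langle v_t,c^*-p_t\rangle\le6.4\sqrt n$.

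We keep the predictions in $\Theta$ by a standard projection argument. Let $\hat c_t$ be the projection of $p_t$ onto $\Theta$. Let $\nu_t$ be the unit vector along $p_t-\hat c_t$, or zero if $p_t\in\Theta$. Set $v_t'=x_t-\hat x_t-\nu_t$. Then $\|v'_t\|\le2$ and
$$\langle v'_t,c^*-p_t\rangle=\ell^{\rm tot}_t(\hat c_t)+\langle x_t-\hat x_t,\hat c_t-p_t\rangle+\|p_t-\hat c_t\|+\langle\nu_t,\hat c_t-c^*\rangle\ge\ell^{\rm tot}_t(\hat c_t)\ge0 .$$
Return $v_t'/\|v_t'\|$ to the algorithm. Rounds with $v'_t=0$ have zero loss and are skipped. This gives $R_T\le13\sqrt n$. ∎

## Appendix B: Proof of Proposition 3.3

The case $d=T$ is trivial. Call a deterministic rule $\mathcal A$ *$s$-stable* if, on every sample $S$ from an instance, it satisfies two conditions:

- The output $\mathcal A(S)$ has zero total loss on every point of $S$.
- There is a set $I$ of at most $s$ indices such that $\mathcal A(S_J)=\mathcal A(S)$ for every subsequence $S_J$ with $J\supseteq I$.

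**Stable rules generalize.** We recall the argument of Bousquet et al. (2020). Assume $T\ge2s$, and split the sample into $2s$ blocks of size at least $T/(4s)$. Some union $J$ of $s$ blocks contains $I$. For each fixed such union, the at least $T/4$ remaining points are independent of $\mathcal A(S_J)$. If $\mathcal A(S_J)$ has non-zero loss with probability more than $\eta$ under $\mathcal D$, it fits all of these points with probability at most $e^{-\eta T/4}$. There are at most $4^s$ unions, and the loss is at most $2$. With probability at least $1-\delta$, therefore,
$$L^{\rm tot}(\mathcal A(S))\le\frac{8\,(s\ln4+\ln(1/\delta))}T .$$
This also holds trivially when $T<2s$. It remains to construct $O(d)$-stable rules.

**The case $d=\Delta^{-2}$.** We use a perceptron in the manner of Hanneke and Kontorovich (2021). Start from a fixed $c\in\Theta$. While some sample has $\hat x\ne x$, take the first such sample, set $v=(x-\hat x)/\|x-\hat x\|$, and replace $c$ by the projection of $c+\Delta v$ onto $\Theta$. Since $\langle v,c^*-c\rangle\ge\Delta$, each update decreases $\|c-c^*\|^2$ by at least $\Delta^2$. There are thus at most $4/\Delta^2$ updates. The run is identical on any subsequence containing the samples used for updates, so the rule is $\lceil4/\Delta^2\rceil$-stable.

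**The case $d=n$.** We use an incenter, as do Fatemi et al. (2026), but take it relative to the affine hull. Let
$$V_t=\Big\{c\in\Theta:x_t\in\arg\max_{x'\in X_t}\langle c,x'\rangle\Big\},\qquad V=\bigcap_tV_t\ni c^*,$$
and let $A$ be the affine hull of $V$. Among the largest balls of $A$ contained in $V$, take the one whose center has least norm. Denote its center by $\hat c$ and its radius by $\hat r$, and output $\hat c$. If $V$ is a single point, output that point.

The output lies in the relative interior of $V$. Let $\hat x_t$ be its recommendation on $X_t$. The linear function $c\mapsto\langle c,x_t-\hat x_t\rangle$ is non-negative on $V$ and vanishes at $\hat c$. It therefore vanishes on all of $V$, including at $c^*$. Hence $\ell_t^{\rm tot}(\hat c)=0$.

Katchalski (1971) proved the following for a finite family of convex sets in $\mathbb R^n$: if every subfamily of at most $2n$ sets has an intersection of dimension at least $j$, then so does the whole family. Consequently, there is $I_1$ with $|I_1|\le2n$ such that $\bigcap_{t\in I_1}V_t$ has affine hull $A$. If $A$ is a point, then $I=I_1$ suffices.

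Otherwise, let $F_t\subseteq A\times[0,\infty)$ be the convex set of pairs $(c,r)$ such that the ball of $A$ with center $c$ and radius $r$ lies in $V_t$. The set
$$G=\{(c,r)\in A\times[0,\infty):\ r>\hat r,\ \text{ or }\ r=\hat r\text{ and }\|c\|<\|\hat c\|\}$$
is convex and disjoint from $\bigcap_tF_t$. All $F_t$ contain $(\hat c,\hat r)$. Helly's theorem in dimension at most $n+1$ therefore gives $I_2$ with $|I_2|\le n+1$ and $G\cap\bigcap_{t\in I_2}F_t=\emptyset$. Every subsequence containing $I_1\cup I_2$ has the same affine hull and the same optimal pair. The rule is thus $(3n+1)$-stable. ∎

## Appendix C: Proof of Proposition 4.3

The upper bound follows from $R_T\le2\sqrt{T\ln n}$ (Bärmann et al., 2017, Theorem 3.3) and Markov's inequality.

For the lower bound, let $m=2T$, $M=\min\{\lfloor n/2\rfloor,\lfloor e^m\rfloor\}$, and $b=c_0\sqrt{(\ln M)/m}$, where $c_0$ is a small absolute constant. We need vectors $\varphi_1,\dots,\varphi_m\in\{\pm1\}^M$ such that, for every $\sigma\in\{\pm1\}^m$, some probability vector $q_\sigma$ satisfies $\sigma_j\langle q_\sigma,\varphi_j\rangle\ge b$ for all $j$. This is a known property of random sign matrices (cf. Giannopoulos and Hartzoulaki, 2002), and we include a short argument.

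Let the $\varphi_j$ be the rows of a uniformly random sign matrix, and fix $\sigma$. Call a column $v$ *good* if $\langle\sigma,v\rangle\ge2bm$. For small $c_0$, the standard lower bound on binomial tails shows that a column is good with probability $\Omega(M^{-0.1})$. There are then $\Omega(M^{0.9})$ good columns, except with probability $\exp(-\Omega(M^{0.9}))$. Conditionally on $v$ being good, each $\sigma_jv_j$ has mean at least $2b$ by symmetry. Let $q_\sigma$ be uniform on the good columns. By Hoeffding's inequality and $M=\Omega(m^3)$, each required inequality fails with probability at most $\exp(-\Omega(M^{0.9}b^2))\le\exp(-\Omega(m^{1.7}))$. A union bound over $(\sigma,j)$ proves existence for large $T$.

Let $N=\min\{\lfloor1/(8\delta)\rfloor,\lfloor1/b\rfloor\}$ and $\alpha=Nb/2$. Place the $\varphi_j$ and $q_\sigma$ on $M$ coordinates of $\mathbb R^n$. Let $e_0,\dots,e_N$ be further coordinate vectors, which exist because $N=O(\sqrt T)$. Keep $r_i=-e_i/2$ for $i\in[N]$, let $\mathbf 1$ be the all-ones vector, and define
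$$a_j=\bar r+\frac{\sigma_j\varphi_j}2-\frac b{16}\mathbf 1,\qquad c^*=\frac{\alpha e_I+(1-\alpha)e_0+q_\sigma}2,$$
where $\sigma$ and $I\in[N]$ are uniform and independent. The distribution draws $j\in[m]$ uniformly and returns $X=\{r_1,\dots,r_N,a_j\}$ and $x=a_j$. These sets have $\ell_\infty$-diameter at most $1$. Moreover, $\langle c^*,a_j-r_i\rangle\ge b/16$ for all $i$, and $\langle c^*,a_j-r_I\rangle\ge\alpha/4$.

Every $\hat c\in\Theta$ has $\langle\hat c,\mathbf 1\rangle=1$, so the solver returns $r_{\kappa(\hat c)}$ whenever $\sigma_j\langle\hat c,\varphi_j\rangle\le0$. At least half of the indices $j$ are not sampled. By the sign-flipping argument of Lemma 4.2, with probability at least $1/2$ this inequality holds for at least a quarter of all $j$. The index $I$ is independent of $(\sigma,\hat c)$. With probability at least $1/(2N)>\delta$, therefore,
$$L^{\rm est}(\hat c)\ge\frac\alpha{16}=\frac{Nb}{32}\asymp\min\Big\{1,\ \frac1\delta\sqrt{\frac{\ln n}T}\Big\}.\qquad∎$$
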